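# Greedy Block-by-Block Training of Residual Networks Attains Near-Minimax Rates without a Weak Learning Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep residual network can be trained one block at a time, with earlier blocks frozen. Existing risk bounds for this procedure rest on an assumed weak learning condition and decay no faster than $n^{-1/2}$. Near-optimal nonparametric rates for residual networks have instead been proved for global empirical risk minimizers. We show that greedy training attains such rates from noisy data, with no weak learning assumption and with two trainable ReLU neurons per block. For a target of Besov smoothness $s$ and intrinsic dimension $d$, the squared error is $O((\log n/n)^{2s/(2s+d)})$. Training stops at the first block that fails to reduce the loss by a fixed threshold, and this rule adapts to $s$ and $d$. We obtain the minimax exponents for the cross-entropy loss and for classification under a margin condition as well. For least squares on a manifold, the whole training process can be carried out in time polynomial in the sample size and the ambient dimension.

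## 1 Introduction

Residual networks (He et al., 2016) are a standard architecture in deep learning. They are usually trained end to end, but they can also be grown: one appends a block, fits it, freezes it, and repeats. This idea goes back at least to cascade-correlation (Fahlman and Lebiere, 1990). It replaces one deep optimization problem by many small ones, and layerwise methods are competitive even on ImageNet (Belilovsky et al., 2019).

The statistical cost of growing a network is not well understood. Huang et al. (2018) analyze sequential training as a form of boosting. This view is developed by Nitanda and Suzuki (2018), Suggala et al. (2020) and Zozoulenko et al. (2025). To conclude that the risk becomes small, these analyses need a *weak learning condition*, which postulates that a useful next block exists at every stage. The condition concerns the networks that the algorithm happens to produce, so it is not a property of the data alone.

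A separate literature derives rates from the smoothness of the target (Oono and Suzuki, 2019; Liu et al., 2021). It studies a global minimizer over all blocks. Its approximation arguments assign a particular local term to each block. They do not apply to a greedy learner, whose early blocks may be quite different and cannot be revised. This leaves the following question:

*Can a residual network trained greedily on noisy data attain the minimax rate, under assumptions on the data distribution only?*

We answer it affirmatively, up to logarithmic factors. Our network carries fixed input features and a running prediction along its skip connections. Each block reads both and updates the prediction. For $s<2$ the features are just $(1,x,\|x\|^2)$. For larger $s$ we add monomials of bounded degree. Our results (Theorems 1–4) are summarized as follows.

**Theorem (informal).** *Let $f^*(x)=\mathbb E[y\mid x]$ have Besov smoothness $s$ on a $d$-dimensional manifold in $\mathbb R^D$, or as a function of $d$ unknown linear projections. Append two-neuron blocks with $O(\log n)$-bit weights, each achieving a constant fraction of the best available decrease in training loss. Stop when the decrease falls below a threshold.*

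1. *For least squares, the excess risk is $O((\log n/n)^{2s/(2s+d)})$.*
2. *For cross-entropy, it is $O(n^{-s/(s+d)}\log^2 n)$, even if the class probabilities reach $0$ and $1$.*
3. *For the hinge loss under a margin condition with exponent $\alpha$, and with a tuned threshold, it is $O((\log n/n)^{s(1+\alpha)/(s(2+\alpha)+d)})$.*

The main step is to prove a weak learning inequality for every network of a given depth. Two neurons can replace the current prediction on a ball by a polynomial, however complicated that prediction has become. If $N$ such balls describe the target well, one of the $N$ replacements removes about a $1/N$ fraction of the excess training loss. The balls overlap and the current network depends on the noise, so this statement needs a uniform deviation bound. We prove one whose error is of order depth$/n$, up to the description length of a block.

**Table 1.** Comparison with existing results on deep residual and sequentially built networks.

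| | Training | Weak learning assumed | Guarantee |
|---|---|---|---|
| Oono and Suzuki (2019) | global minimizer | no | near-minimax, Hölder |
| Liu et al. (2021) | global minimizer | no | logistic risk $\tilde O(n^{-s/(2s+2\max(s,d))})$, Besov on manifolds |
| Huang et al. (2018) | sequential | yes | margin bound |
| Suggala et al. (2020); Zozoulenko et al. (2025) | sequential | yes | no faster than $n^{-1/2}$ |
| Zhang, Shen and Xu (2026a,b) | constructed from $f^*$ | no | approximation only |
| This paper | sequential | no | near-minimax, Besov on manifolds |

**Related work.** Greedy fitting of additive models is classical (Barron et al., 2008). Its best general rates require rescaling or refitting earlier terms, and matching pursuit, which does neither, is suboptimal for general dictionaries (Klusowski and Siegel, 2023). Zhang, Shen and Xu (2026a,b) construct networks whose successive layers refine a known target. Daniely (2026) proves that layerwise SGD learns models with a hierarchy of labels. For global minimizers over feedforward networks, Suzuki (2019) gives near-minimax Besov rates, and Nagler (2026) removes the logarithm for Hölder classes.

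The closest algorithmic idea is the Prepend, or ListUpdate, rule of Tosh and Hsu (2022) and Globus-Harris et al. (2022). It builds a decision list by overwriting predictions on a group, and it is analyzed through per-group guarantees with square-root or cube-root error terms. We use overwriting as a comparison move, so the learner may select any other block, and we obtain fast rates. Multicalibration boosting also lets the learner read its current prediction, and it reaches the Bayes predictor under a weak learning condition (Globus-Harris et al., 2023).

Our averaging argument is the one behind greedy set cover (Johnson, 1974). The deviation bounds follow Barron and Cover (1991) and Zhang (2006), and the adaptive covers follow Birman and Solomyak (1967). Carrying the input and an accumulated output through the skip connections appears in Oono and Suzuki (2019) and Liu et al. (2021).

Section 2 introduces the function classes and Section 3 states our results. Section 4 proves Theorem 1, and Section 5 concludes. The remaining proofs are in the supplementary material.

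## 2 Preliminaries

**Notations.** We write $\mathrm{ReLU}(z)=\max(z,0)$ and $[z]=\max(-1,\min(z,1))$, and we set $\mathrm{sign}(0)=1$. The Euclidean norm is $\|\cdot\|$. The data $(x_i,y_i)_{i=1}^n$ are i.i.d. with $n\ge3$. The inputs have law $\mu$ on a subset $\mathcal X$ of the closed unit ball of $\mathbb R^D$. The constant $C$ may change from line to line.

### 2.1 Low-dimensional sets

Let $P$ be an orthogonal projection of $\mathbb R^D$, unknown to the learner. For data on a manifold we take $P=I$. Put
$$\mathrm{dist}(x,x')=\|P(x-x')\|,\qquad B(c,r)=\{x\in\mathcal X:\mathrm{dist}(x,c)\le r\}\quad(c\in\mathcal X).$$
A set is *$r$-separated* if its distinct points are at distance at least $r$.

**Definition 1 (Dimension).** $\mathcal X$ has dimension $d$ if there is $C_{\mathcal X}\ge1$ such that, for all $0<r\le R$, every $r$-separated subset of a ball $B(c,R)$ has at most $C_{\mathcal X}(R/r)^d$ points.

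### 2.2 Stems and smooth functions

**Definition 2 (Stem).** A stem is a fixed map $\psi:\mathcal X\to[-1,1]^m$ whose first coordinate is $1$. A *stem function* is $q=w^\top\psi$. We identify it with its coefficient vector and write $|q|_1=\|w\|_1$, so that $|q(x)|\le|q|_1$. The *polynomial stem of degree $k\ge1$* lists $\|x\|^2$ and all monomials of degree at most $k$.

We measure smoothness by local polynomial approximation.

**Definition 3 (Smoothness).** Use the polynomial stem of degree $k$. For $u\in\{2,\infty\}$ and $c_0\ge1$, let
$$E_u(c,r)=\min\big\{\|f-q\|_{L^u(B(c,r),\mu)}:\ |q|_1\le c_0r^{-k}\big\}.$$
We write $f\in\mathcal B^s_u$ if there are $c_0$ and $\tau\in(0,\infty)$, with $\delta:=s+d/u-d/\tau>0$, such that
$$\Big(\sum_{c\in S}E_u(c,r)^\tau\Big)^{1/\tau}\le c_0r^\delta\tag{1}$$
for every $r\in(0,1]$ and every $r$-separated $S\subset\mathcal X$.

These classes contain the usual Besov classes. Let $w_{k+1}(g,t)_p$ be the $L^p$ modulus of smoothness of order $k+1>s$. We say $g\in B^s_{p,\infty}(\mathbb R^d)$ if $g\in L^p$ and $\sup_{t>0}t^{-s}w_{k+1}(g,t)_p<\infty$. This space contains $B^s_{p,q}$ for every $q$.

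On a compact smooth manifold we follow Liu et al. (2021). Fix a finite atlas $(U_l,\phi_l)$ in which each $\phi_l$ is a projection onto a tangent space and is bi-Lipschitz on $U_l$. Fix also a subordinate smooth partition of unity $(\rho_l)$. Then $f\in B^s_{p,\infty}(\mathcal X)$ means that each $(f\rho_l)\circ\phi_l^{-1}$, extended by zero, is in $B^s_{p,\infty}(\mathbb R^d)$.

**Proposition 1.** *Let $0<p\le\infty$, $0<s<k+1$ and $|f|\le1$. Consider either of the following models.*

- *$\mathcal X$ is a compact smooth $d$-dimensional submanifold, $P=I$, and $f\in B^s_{p,\infty}(\mathcal X)$.*
- *$f(x)=g(V^\top x)$, where $V\in\mathbb R^{D\times d}$ has orthonormal columns, $P=VV^\top$, and $g\in B^s_{p,\infty}(\mathbb R^d)$ is bounded and compactly supported.*

*Then $\mathcal X$ has dimension $d$. If $s>d/p$, the continuous version of $f$ belongs to $\mathcal B^s_\infty\cap\mathcal B^s_2$ for every $\mu$. If $s>d/p-d/2$ and $\mu$ (respectively, the law of $V^\top x$) has a bounded density with respect to $d$-dimensional volume, then $f\in\mathcal B^s_2$.*

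Proposition 1 is proved in Appendix D. Its last case includes discontinuous functions.

## 3 Theory

We first describe the network and the training rule. We then state the optimization, statistical and computational results.

### 3.1 Residual network and greedy training

Fix a stem and an integer precision $b$. The *grid* consists of the multiples of $2^{-b}$ in $[-2^b,2^b]$. We put $\Lambda=2^{b/4}$ and assume throughout that
$$\Lambda\ge8mn.\tag{2}$$
Let $\mathcal G_b$ be the class of two-neuron blocks
$$g(x,z)=\sum_{l=1}^2a_l\,\mathrm{ReLU}\big(w_l^\top\psi(x)+w_l'z\big)$$
with all weights on the grid. The learner may use any finite class $\mathcal G\supseteq\mathcal G_b$, so wider or deeper blocks are allowed. Fix $H\ge b$ with $|\mathcal G|\le e^{H-1}$. For $\mathcal G=\mathcal G_b$ we can take $H=O(mb)$.

Appending a block $g$ to a network $f$ gives
$$(f\oplus g)(x)=\big[f(x)+g(x,f(x))\big].$$
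Let $\mathcal F_0=\{0\}$ and $\mathcal F_{t+1}=\{f\oplus g:f\in\mathcal F_t,\ g\in\mathcal G\}$. These are residual networks with state $(\psi(x),z)$ and output $z$. Blocks write only to $z$, which is the only coordinate that affects the current loss. The clipping is itself a fixed residual block, since $[z]=z-\mathrm{ReLU}(z-1)+\mathrm{ReLU}(-z-1)$.

For a loss $\ell(z,y)\ge0$, define
$$L_n(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i),\qquad \mathrm{gain}(f)=\max_{g\in\mathcal G}\big(L_n(f)-L_n(f\oplus g)\big)\ge0.$$

**Definition 4 (Greedy run).** For $\gamma\in(0,1]$, a *$\gamma$-greedy run* is a data-dependent sequence $f_t\in\mathcal F_t$, $t\ge0$, with
$$L_n(f_t)-L_n(f_{t+1})\ge\gamma\,\mathrm{gain}(f_t).\tag{3}$$

Freezing $f_t$ and appending a best block gives $\gamma=1$, with arbitrary tie-breaking. The definition also permits inexact optimization, and any retraining of earlier blocks that does not increase the loss.

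### 3.2 Optimization theory

Let $\ell^*(x,y)$ be the loss of the Bayes predictor, and put $\varphi(z;x,y)=\ell(z,y)-\ell^*(x,y)$. The conditional, population and empirical excess risks are
$$\mathcal E(z,x)=\mathbb E[\varphi(z;x,y)\mid x]\ge0,\qquad \mathcal E(f)=\int\mathcal E(f(x),x)\,d\mu,\qquad \widehat{\mathcal E}(f)=\frac1n\sum_i\varphi(f(x_i);x_i,y_i).$$

**Assumption 1.** The zero function has $\mathcal E(0)\le1$. There are $\beta\in(0,1]$, $M\ge1$ and $\zeta:\mathcal X\to[0,\infty)$, with mean $\bar\zeta=\int\zeta\,d\mu<\infty$, such that for all $x$ and $|z|\le1$,
$$\mathcal E(z,x)\le M/\beta,\qquad \log\mathbb E\big[e^{-\beta\varphi(z;x,y)}\mid x\big]\le\beta\big(\zeta(x)-\mathcal E(z,x)/M\big).\tag{4}$$

This is a version of the central condition (van Erven et al., 2015). It involves only the loss and the distribution, and it does not require convexity. We write
$$\kappa=\frac{H}{\beta n}$$
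for the statistical cost of one block.

**Definition 5 (Cover).** An *$(N,\omega,\varepsilon)$-cover* is a nonrandom collection of stem functions $(v_j,q_j)_{j=1}^N$, with $|v_j|_1,|q_j|_1\le\Lambda$ and the coefficients of $q_j$ on the grid, such that:

1. the inner sets $I_j=\{v_j\ge1\}$ cover $\mathcal X$;
2. each point lies in at most $\omega$ of the outer sets $O_j=\{v_j\ge0\}$;
3. $\sum_j\int_{O_j}\mathcal E([q_j(x)],x)\,d\mu\le\varepsilon$.

Covers are used only in the analysis. Our first result is the weak learning inequality.

**Theorem 1.** *Suppose Assumption 1 holds and an $(N,\omega,\varepsilon)$-cover exists. There is a random variable $W\ge0$ with $\mathbb EW\le\varepsilon+2\omega(\bar\zeta+\kappa)$ such that, almost surely, for all $t\ge0$ and all $f\in\mathcal F_t$,*
$$\mathrm{gain}(f)\ge\frac{\widehat{\mathcal E}(f)-\omega\kappa t-W}{N},\tag{5}$$
$$\mathcal E(f)\le2M\big(\widehat{\mathcal E}(f)+\kappa t+W\big).\tag{6}$$

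Theorem 1 has the following features.

- It holds for every network in $\mathcal F_t$, however that network was trained.
- The factor $1/N$ does not deteriorate with depth. Depth enters only through $\kappa t$.
- Together, (5) and (6) give $\mathcal E(f)\le2M(N\,\mathrm{gain}(f)+(\omega+1)\kappa t+2W)$. A network of moderate depth that no additional block improves is therefore accurate.

Inequality (5) is stated in terms of the decrease in loss. It takes the place of the edge and gradient-correlation conditions of Huang et al. (2018) and Suggala et al. (2020).

### 3.3 Statistical theory

We stop at the first block that does not pay for itself:
$$T=\min\{t\ge0:\ L_n(f_t)-L_n(f_{t+1})<2\kappa\}.\tag{7}$$
Since $\ell\ge0$, we have $T\le L_n(0)/(2\kappa)$.

**Theorem 2.** *Under Assumption 1, every $\gamma$-greedy run satisfies, for every $(N,\omega,\varepsilon)$-cover,*
$$\mathbb E\,\mathcal E(f_T)\le CM\Big(\varepsilon+\omega\bar\zeta+\frac{\omega NH\log n}{\gamma\beta n}\Big),$$
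*where $C$ is an absolute constant.*

Theorem 2 applies to any stem that is independent of the sample, including pretrained features. To obtain rates we specialize to polynomial stems.

**Assumption 2.** $\mathcal X$ has dimension $d$, and $f^*(x)=\mathbb E[y\mid x]$ satisfies $|f^*|\le1$. The stem is polynomial of degree $k$, with $k\ge2$ if $P\ne I$.

**Theorem 3.** *Under Assumption 2, there are constants $C_0$ and $C$ such that the following hold for every $\gamma$-greedy run, whenever $b\ge C_0\log n$ and $H\le n$.*

*(a) **Least squares.** Let $f^*\in\mathcal B^s_2$, and suppose $\mathbb E[e^{\lambda(y-f^*(x))}\mid x]\le e^{\lambda^2/2}$ for all $\lambda$. Take $\ell(z,y)=(z-y)^2$ and $\beta=1/4$. Then*
$$\mathbb E\|f_T-f^*\|^2_{L^2(\mu)}\le C\Big(\frac Hn\Big)^{\frac{2s}{2s+d}},\qquad \mathbb ET\le C\Big(\frac nH\Big)^{\frac d{2s+d}}.$$

*(b) **Cross-entropy.** Let $y\in\{-1,1\}$ and $f^*\in\mathcal B^s_2$. Take $\ell(z,y)=-\log\frac{1+(1-1/n)yz}{2}$, $\ell^*(x,y)=-\log\frac{1+yf^*(x)}2$ and $\beta=1/2$. Then*
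$$\mathbb E\,\mathcal E(f_T)\le C\,H\,n^{-\frac s{s+d}}\log n.$$

*(c) **Classification.** Let $y\in\{-1,1\}$ and $f^*\in\mathcal B^s_\infty$. Suppose $\mu(|f^*|\le t)\le c_1t^\alpha$ for all $t>0$, where $\alpha\ge0$. Take the hinge loss $\ell(z,y)=1-yz$ and $\beta=(H/n)^{s/(s(2+\alpha)+d)}$. Then the expected excess misclassification risk of $\mathrm{sign}(f_T)$ is at most*
$$\mathbb E\,\mathcal E(f_T)\le C\Big(\frac Hn\Big)^{\frac{s(1+\alpha)}{s(2+\alpha)+d}}.$$

*Here $C$ depends only on $\gamma,d,s,\tau,c_0,C_{\mathcal X}$, and on $\alpha,c_1$ in (c). The constant $C_0$ depends also on $k$ and $m$.*

Taking $\mathcal G=\mathcal G_b$ and $b=\lceil C_0\log n\rceil$ gives the informal theorem. In (a) and (b), the threshold does not involve $s$, $d$, $P$ or the manifold. One choice of $k$ and $C_0$ serves all models for which they are large enough. The choice $b=\lceil\log n\,\log\log n\rceil$ serves every model with $s<k+1$ once $n$ is large.

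All three exponents are minimax, already for Hölder functions on a cube. For (a) see Stone (1982), and for (b) see Zhang, Shi and Zhou (2024). For (c) see Audibert and Tsybakov (2007, Theorem 4.1). Their hard instances put the leftover mass where $f^*=0$; placing it where $f^*$ is a fixed nonzero constant gives our form of the margin condition. When $p<2$, linear estimators such as kernel ridge regression cannot attain the exponent in (a) (Donoho and Johnstone, 1998; Suzuki, 2019).

In (b) we keep the predicted probability away from $0$ and $1$ before taking its logarithm, as Liu et al. (2021) do. The exponent improves on the one they prove for a global minimizer.

### 3.4 Computation

For $\mathcal G=\mathcal G_b$ and $b=O(\log n)$, exhaustive search finds a best block in time $n^{O(m)}$. This is polynomial in $n$ for a fixed stem. For least squares on a manifold, the following routine is polynomial in $m$ as well.

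**The scan.** For each $i$, and each pair of consecutive distinct values $a<a'$ in $\{\|x_l-x_i\|^2:l\le n\}\cup\{9\}$, do the following.

1. Set $A=\{l:\|x_l-x_i\|^2\le a\}$ and $v(x)=(a+a'-2\|x-x_i\|^2)/(a'-a)$. Skip the pair if $|v|_1>\Lambda^2$.
2. Minimize $\sum_{l\in A}(y_l-w^\top\psi(x_l))^2+\Lambda^{-3}\|w\|^2$. Round the minimizer to the grid to obtain a stem function $q$.
3. Form the block that Lemma 1 below builds from $(v,q)$.

The scan returns whichever of these blocks, or the zero block, gives the smallest loss when appended to $f$. Let $\mathrm{gain}_{\rm scan}(f)$ be the resulting decrease.

**Theorem 4.** *In the setting of Theorem 3(a), suppose $P=I$ and $|y|\le1$. Its conclusions remain true when (3) holds only with $\mathrm{gain}_{\rm scan}$ in place of $\mathrm{gain}$. Appending the scan's block at every stage and stopping by (7) takes $O(n^4m^3)$ arithmetic operations in total.*

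The scan can also initialize any other optimizer. The guarantee is preserved as long as the optimizer's rounded output is accepted only when it does not increase the training loss.

## 4 Proof of Theorem 1

The proof has four steps:

1. Implement overwriting by one block.
2. Turn the cover into subsets of the sample.
3. Control the noise uniformly over networks.
4. Average over the cover.

Write $\varphi_i(z)=\varphi(z;x_i,y_i)$ and $\zeta_n=\frac1n\sum_i\zeta(x_i)$.

**Step 1: Implement overwriting by one block.**

**Lemma 1.** *Let $A\subset\{1,\dots,n\}$. Let $v$ be a stem function with $|v|_1\le\Lambda^2$, such that $v(x_i)\ge1$ for $i\in A$ and $v(x_i)\le-1$ for $i\notin A$. Let $q$ have grid coefficients and $|q|_1\le\Lambda^2/2$. There is $g\in\mathcal G_b$ such that, for every $f:\mathcal X\to[-1,1]$,*
$$(f\oplus g)(x_i)=\begin{cases}[q(x_i)],&i\in A,\\ f(x_i),&i\notin A.\end{cases}$$

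*Proof.* Put $Q=\Lambda^2/2$, and round the coefficients of $(Q+2)v$ to the grid to obtain $\tilde v$. Rounding changes function values by at most $m2^{-b}\le1$. Hence $\tilde v(x_i)\ge Q+1$ on $A$ and $\tilde v(x_i)\le-(Q+1)$ off $A$. Set
$$g(x,z)=\mathrm{ReLU}\big(\tilde v(x)+q(x)-z\big)-\mathrm{ReLU}\big(\tilde v(x)\big).$$
Its weights are multiples of $2^{-b}$ of size at most $(Q+2)\Lambda^2+1+Q\le\Lambda^4=2^b$, so $g\in\mathcal G_b$.

For $|z|\le1$ we have $|q(x)-z|\le Q+1$. On $A$ both arguments of $\mathrm{ReLU}$ are nonnegative, so $g=q-z$. Off $A$ both are nonpositive, so $g=0$. ∎

**Step 2: Turn the cover into subsets of the sample.**

Fix $j$. The $n$ values $v_j(x_i)$ miss an open subinterval of $(0,1)$ of length at least $1/(n+1)$. Let $\theta_j$ be its midpoint, and put $A_j=\{i:v_j(x_i)>\theta_j\}$. The set $A_j$ depends only on the inputs, and
$$\{i:x_i\in I_j\}\subset A_j\subset\{i:x_i\in O_j\}.\tag{8}$$
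In particular, $\nu_i=\#\{j:i\in A_j\}$ lies in $[1,\omega]$.

The function $2(n+1)(v_j-\theta_j)$ is at least $1$ on $A_j$ and at most $-1$ on the other sample points. Its coefficient norm is at most $2(n+1)(\Lambda+1)\le\Lambda^2$ by (2). Lemma 1 therefore gives, for every network $f$,
$$\mathrm{gain}(f)\ge\Gamma_j(f):=\frac1n\sum_{i\in A_j}\big(\varphi_i(f(x_i))-\varphi_i([q_j(x_i)])\big).\tag{9}$$
Define
$$\hat\varepsilon=\frac1n\sum_j\sum_{i\in A_j}\varphi_i([q_j(x_i)]),\qquad R(f)=\frac1n\sum_i(\nu_i-1)\varphi_i(f(x_i)).$$
Then
$$\sum_j\Gamma_j(f)=\widehat{\mathcal E}(f)+R(f)-\hat\varepsilon.\tag{10}$$
Conditioning on the inputs, and using (8) and $\mathcal E(z,x)\ge0$, gives $\mathbb E\hat\varepsilon\le\varepsilon$.

**Step 3: Control the noise uniformly over networks.**

The term $R(f)$ comes from the overlaps. It can be negative when $f$ has fitted noise, so we need a lower bound on it. For a fixed network $f$, set
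$$Z_1(f)=\beta n\Big(\frac{\mathcal E(f)}{2M}-\widehat{\mathcal E}(f)-\zeta_n\Big),\quad Z_2(f)=-\beta n\Big(\frac{R(f)}\omega+\zeta_n\Big),\quad Z_3=-\beta n\Big(\frac{\hat\varepsilon}\omega+\zeta_n\Big).$$
We claim that each of these satisfies $\mathbb Ee^{Z}\le1$.

- **The variable $Z_1$.** By (4) and the inequality $e^{-a}\le1-a/2$ on $[0,1]$,
$$\mathbb E\,e^{-\beta\varphi_i(f(x_i))-\beta\zeta(x_i)}\le\mathbb E\,e^{-\beta\mathcal E(f(x_i),x_i)/M}\le e^{-\beta\mathcal E(f)/(2M)}.$$
Independence of the observations proves the claim.

- **The variables $Z_2$ and $Z_3$.** Condition on all inputs, which fixes the sets $A_j$. For any $z_1,\dots,z_r\in[-1,1]$ with $r\le\omega$, Hölder's inequality and (4) give
$$\mathbb E\Big[\exp\Big(-\frac\beta\omega\sum_{l=1}^r\varphi_i(z_l)\Big)\,\Big|\,x_i\Big]\le e^{r\beta\zeta(x_i)/\omega}\le e^{\beta\zeta(x_i)}.$$
Observation $i$ contributes $\nu_i-1$ such terms to $nR(f)$ and $\nu_i$ such terms to $n\hat\varepsilon$. Conditional independence of the labels proves the claim.

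Now define
$$U=\log\Big(1+e^{Z_3}+\sum_{t\ge0}e^{-tH}\sum_{f\in\mathcal F_t}\big(e^{Z_1(f)}+e^{Z_2(f)}\big)\Big)\ge0.$$
Since $|\mathcal F_t|\le e^{t(H-1)}$, Jensen's inequality gives $\mathbb EU\le\log(2+2\sum_{t\ge0}e^{-t})<2\le H$.

Put $W'=\zeta_n+U/(\beta n)$, so that $\mathbb EW'\le\bar\zeta+\kappa$. By construction, $Z_3\le U$, and $Z_1(f),Z_2(f)\le tH+U$ for all $f\in\mathcal F_t$. These bounds read
$$\hat\varepsilon\ge-\omega W',\qquad \frac{\mathcal E(f)}{2M}\le\widehat{\mathcal E}(f)+\kappa t+W',\qquad R(f)\ge-\omega(\kappa t+W').\tag{11}$$

**Step 4: Average over the cover.**

Let $W=\hat\varepsilon+(\omega+1)W'$. By (11), $W\ge W'\ge0$, which proves (6). Also $\mathbb EW\le\varepsilon+2\omega(\bar\zeta+\kappa)$. Finally, (9), (10) and (11) give
$$N\,\mathrm{gain}(f)\ge\widehat{\mathcal E}(f)-\omega\kappa t-\omega W'-\hat\varepsilon\ge\widehat{\mathcal E}(f)-\omega\kappa t-W,$$
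which is (5). ∎

## 5 Conclusion

Greedy training of a residual network attains the minimax exponent for regression, probability estimation and classification, and the exponent depends on the intrinsic dimension. The weak learning inequality follows from the architecture and the smoothness of the target. Two trainable neurons per block suffice, because a block that reads the current prediction can overwrite it locally.

Our results concern finite-precision networks that preserve their input features, and the rates contain logarithmic factors. We do not show that gradient descent from a random initialization is $\gamma$-greedy. Beyond the setting of Theorem 4, the only block solver we prove correct is exhaustive search.

# Supplementary Materials

Throughout, $e_t=\mathbb E\,\widehat{\mathcal E}(f_t)$. This sequence is nonincreasing, and $e_0=\mathcal E(0)\le1$. By (3) and (5), every cover and its variable $W$ satisfy
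$$e_t-e_{t+1}\ge\frac\gamma N\big(e_t-\omega\kappa t-\mathbb EW\big).\tag{12}$$

## A Proof of Theorem 2

### A.1 Lemma 2 and its proof

Lemma 2 compares the stopped network with the network at any fixed depth.

**Lemma 2.** *For every $(N,\omega,\varepsilon)$-cover and every nonrandom integer $\bar t\ge0$,*
$$\frac{\mathbb E\,\mathcal E(f_T)}{2M}+\kappa\,\mathbb ET\le e_{\bar t}+\frac{2\kappa N}\gamma+5\omega\kappa\bar t+3\,\mathbb EW.$$

*Proof.* By (6),
$$\frac{\mathcal E(f_T)}{2M}+\kappa T\le Y:=\widehat{\mathcal E}(f_T)+2\kappa T+W.$$

Suppose $T\ge\bar t$. Each step from $\bar t$ to $T$ reduces the loss by at least $2\kappa$, so
$$Y\le Y_1:=\widehat{\mathcal E}(f_{\bar t})+2\kappa\bar t+W.$$

Suppose $T<\bar t$. By (3) and (7), $\mathrm{gain}(f_T)<2\kappa/\gamma$. Then (5) gives
$$Y\le Y_2:=2\kappa N/\gamma+(\omega+2)\kappa\bar t+2W.$$

We always have $Y_2\ge0$, and $Y_1\ge0$ by (6). Hence $Y\le Y_1+Y_2$ in both cases. Take expectations and use $\omega\ge1$. ∎

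### A.2 Proof of Theorem 2

Take $\bar t=\lceil N\gamma^{-1}\log n\rceil$ and $\Delta=\omega\kappa\bar t+\mathbb EW$. For $t<\bar t$, (12) gives $e_{t+1}-\Delta\le(1-\gamma/N)(e_t-\Delta)$. Hence
$$e_{\bar t}\le\Delta+e^{-\gamma\bar t/N}\le\Delta+1/n.$$
Substitute this into Lemma 2, and use $1/n\le\kappa$ and $\mathbb EW\le\varepsilon+2\omega(\bar\zeta+\kappa)$. ∎

## B Proof of Theorem 3

We build covers at every scale (Lemma 3), follow the run from coarse to fine scales (Lemma 4), and then treat the three losses.

### B.1 Lemma 3 and its proof

**Lemma 3.** *Let $\mathcal X$ have dimension $d$, and let $f^*\in\mathcal B^s_u$ with $\delta$ as in Definition 3. For each $h\in(0,1]$ there are $N\le C_1h^{-d}$ centers $c_j\in\mathcal X$, radii $r_j$ and stem functions $q_j$ such that:*

1. *the balls $B(c_j,r_j)$ cover $\mathcal X$;*
2. *each point lies in at most $\omega=12^dC_{\mathcal X}$ of the balls $B(c_j,4r_j)$;*
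3. *$\|f^*-q_j\|_{L^u(B(c_j,4r_j),\mu)}\le c_0h^{s+d/u}$;*
4. *$h^{(s+d/u)/\delta}/8\le r_j\le1/8$ and $|q_j|_1\le c_0r_j^{-k}$.*

*The constant $C_1$ depends only on $d,s,\tau,C_{\mathcal X}$.*

*Proof.* Put $\theta=c_0h^{s+d/u}$, and define the local scale
$$\varrho(x)=\sup\{r\in(0,1]:E_u(x,r)\le\theta\}.$$
Applying (1) to a single point gives $\varrho(x)\ge h^{(s+d/u)/\delta}$.

If $r'+\mathrm{dist}(x,x')\le r$, then $E_u(x',r')\le E_u(x,r)$, since the ball shrinks and the coefficient constraint weakens. Consequently $E_u(x,r)\le\theta$ for all $r<\varrho(x)$, and $\varrho$ is $1$-Lipschitz.

Choose a maximal set of centers subject to
$$\mathrm{dist}(c_i,c_j)\ge\tfrac18\min(\varrho(c_i),\varrho(c_j))\qquad(i\ne j).$$
It is finite by Definition 1. Set $r_j=\varrho(c_j)/8$, and let $q_j$ attain $E_u(c_j,4r_j)$. Maximality gives property 1. Properties 3 and 4 follow from $4r_j<\varrho(c_j)$ and the bounds on $\varrho$.

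For property 2, suppose $x\in B(c_j,4r_j)$. The Lipschitz property gives $\frac23\varrho(x)\le\varrho(c_j)\le2\varrho(x)$. All such centers therefore lie in $B(x,\varrho(x))$ and are $\varrho(x)/12$-separated. There are at most $12^dC_{\mathcal X}$ of them.

It remains to count the centers. For $l\ge0$, let $S_l=\{c_j:2^{-l}\le\varrho(c_j)<2^{1-l}\}$. This set is $2^{-l-3}$-separated and lies in a ball of radius $2$, so
$$|S_l|\le16^dC_{\mathcal X}2^{ld}.\tag{13}$$

Now let $l\ge1$ and $r=2^{1-l}$. Every $c\in S_l$ has $E_u(c,r)>\theta$. At most $16^dC_{\mathcal X}$ points of $S_l$, including $c$, are within distance $r$ of $c$. Greedy coloring thus splits $S_l$ into at most $16^dC_{\mathcal X}$ sets that are $r$-separated. Applying (1) to each, and using $\tau(s+d/u)=\tau\delta+d$, we get
$$|S_l|\le16^dC_{\mathcal X}\big(c_0r^\delta/\theta\big)^\tau=16^dC_{\mathcal X}\,h^{-d}\,(2^{1-l}/h)^{\tau\delta}.\tag{14}$$
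Sum (13) over $2^{-l}\ge h$ and (14) over $2^{-l}<h$. Both are geometric sums of order $h^{-d}$. ∎

### B.2 Lemma 4 and its proof

Using all scales avoids the factor $\log n$ in Theorem 2.

**Lemma 4.** *Suppose Assumption 1 holds. Let $\sigma>0$, $K_0\ge1$ and $h_*\in(0,1]$. Suppose that for every $h\in[h_*,1]$ there is a cover with $N\le C_1h^{-d}$, overlap $\omega$ and error $K_0h^\sigma$. Suppose also that*
$$\bar\zeta+\kappa h_*^{-d}\le K_0h_*^\sigma.\tag{15}$$
*Then $\mathbb E\,\mathcal E(f_T)/M+\kappa\,\mathbb ET\le CK_0h_*^\sigma$, where $C$ depends only on $C_1,\omega,\gamma,\sigma,d$.*

*Proof.* Let $h_i=2^{-i}$, and let $J$ be the largest index with $h_J\ge h_*$. Set
$$t_0=0,\qquad t_i=t_{i-1}+\big\lceil2^{\sigma+1}C_1\gamma^{-1}h_i^{-d}\big\rceil.$$
Then $t_J\le Ch_*^{-d}$. By (15), there is $K=CK_0\ge1$ such that the cover at scale $h_i$ satisfies $\omega\kappa t+\mathbb EW\le Kh_i^\sigma$ for all $i\le J$ and $t\le t_J$.

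We show by induction that $e_{t_i}\le2Kh_i^\sigma$. This holds for $i=0$. Suppose it holds for $i-1$ and fails for $i$. By monotonicity, $e_t>2Kh_i^\sigma$ for all $t\le t_i$. By (12), each step between $t_{i-1}$ and $t_i$ then decreases $e_t$ by at least $\gamma Kh_i^{\sigma+d}/C_1$. The total decrease is at least
$$2^{\sigma+1}Kh_i^\sigma=2Kh_{i-1}^\sigma\ge e_{t_{i-1}}.$$
So $e_{t_i}\le0$, a contradiction.

Finally, apply Lemma 2 with $\bar t=t_J$ and the cover at scale $h_J<2h_*$. ∎

### B.3 Proof of Theorem 3

In each case we choose $h_*$ with $h_*^{s+d}\ge1/n$. For $h\in[h_*,1]$, take the balls of Lemma 3 and the functions
$$v_j(x)=\frac{16r_j^2-\mathrm{dist}(x,c_j)^2}{15r_j^2}.$$
These are stem functions by Assumption 2. Their inner and outer sets are $I_j=B(c_j,r_j)$ and $O_j=B(c_j,4r_j)$.

The polynomial $\mathrm{dist}(\cdot,c_j)^2$ has coefficient norm at most $(D+1)^2\le m^2$, so $|v_j|_1\le m^2/r_j^2$. By Lemma 3, both $m^2/r_j^2$ and $2h^{-s}|q_j|_1+1$ are bounded by a fixed power of $n$. Choose $C_0$ so large that $\Lambda$ exceeds these quantities and (2) holds.

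Write $\tilde q_j$ for $q_j$ rounded to the grid. Rounding changes values by at most $m2^{-b}\le1/n\le h^s$. For $u=2$, Lemma 3 therefore gives
$$\sum_j\int_{O_j}(\tilde q_j-f^*)^2\,d\mu\le2Nc_0^2h^{2s+d}+2\omega h^{2s}\le Ch^{2s}.\tag{16}$$

**(a) Least squares.** Put $a=z-f^*(x)$ and $\xi=y-f^*(x)$. Then $\varphi=a^2-2a\xi$ and $\mathcal E(z,x)=a^2$. For $\beta=1/4$ and every real $z$,
$$\log\mathbb E[e^{-\beta\varphi}\mid x]\le-\beta a^2+2\beta^2a^2=-\beta a^2/2.\tag{17}$$
So Assumption 1 holds with $M=2$ and $\zeta=0$.

Clipping does not increase the distance to $f^*$. By (16), $(v_j,\tilde q_j)_j$ is a cover with error $Ch^{2s}$. Apply Lemma 4 with $\sigma=2s$, $h_*=(H/n)^{1/(2s+d)}$ and $K_0=C$. Condition (15) holds because $\kappa h_*^{-d}=4h_*^{2s}$. Both claims follow.

**(b) Cross-entropy.** Let $p^*$ and $p_z$ be the true and predicted laws of $y$ given $x$. Then $\mathcal E(z,x)=\mathrm{KL}(p^*\|p_z)$ and $p^*/p_z\le2n$. Put $\mathsf h^2=\sum_y(\sqrt{p^*(y)}-\sqrt{p_z(y)})^2$.

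We use the standard bound $\mathrm{KL}(p^*\|p_z)\le(2+\log\|p^*/p_z\|_\infty)\,\mathsf h^2$ (Birgé and Massart, 1998, Lemma 5). With $M=2+\log(2n)$, it gives
$$\log\mathbb E[e^{-\varphi/2}\mid x]=\log(1-\mathsf h^2/2)\le-\mathcal E(z,x)/(2M).$$
Also $\mathcal E(z,x)\le\log(2n)$ and $\mathcal E(0)\le\log2$. So Assumption 1 holds with $\beta=1/2$ and $\zeta=0$.

Next, $\mathsf h^2\le\sum_y|p^*(y)-p_z(y)|\le|z-f^*(x)|+1/n$. By Cauchy–Schwarz and (16), the cover $(v_j,\tilde q_j)_j$ has error at most
$$M\Big(\sum_j\int_{O_j}|\tilde q_j-f^*|\,d\mu+\frac\omega n\Big)\le CMh^s.$$
By (2), $M\le b\le H$. Apply Lemma 4 with $\sigma=s$, $h_*=n^{-1/(s+d)}$ and $K_0=CH$. Condition (15) holds because $\kappa h_*^{-d}=2Hh_*^s$.

**(c) Classification.** The Bayes prediction is $z^*=\mathrm{sign}(f^*(x))$. Put $a=|z-z^*|\le2$. Then $\varphi=y(z^*-z)$ and $\mathcal E(z,x)=a|f^*(x)|$. Hoeffding's lemma gives
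$$\log\mathbb E[e^{-\beta\varphi}\mid x]\le-\beta a|f^*|+\beta^2a^2/2\le\beta\Big(2\beta\,\mathbf 1\{|f^*|\le2\beta\}-\tfrac12a|f^*|\Big).$$
So Assumption 1 holds with $M=2$ and $\bar\zeta\le c_1(2\beta)^{1+\alpha}$.

Use Lemma 3 with $u=\infty$, and put $\theta=c_0h^s$. Let $q_j'$ be $2q_j/\theta$ rounded to the grid. Almost everywhere on $O_j\cap\{|f^*|\ge2\theta\}$ we have $[q_j']=z^*$. On the rest of $O_j$, the conditional excess risk is at most $4\theta$. Hence $(v_j,q_j')_j$ is a cover with error at most
$$4\theta\omega c_1(2\theta)^\alpha=Ch^{s(1+\alpha)}.$$
Apply Lemma 4 with $\sigma=s(1+\alpha)$, $h_*=(H/n)^{1/(s(2+\alpha)+d)}$ and $K_0=C$. Here $\beta=h_*^s$, so $\kappa h_*^{-d}=h_*^\sigma$ and $\bar\zeta\le Ch_*^\sigma$, which gives (15).

Finally, if $\mathrm{sign}(z)\ne z^*$, then $a\ge1$ and the conditional excess misclassification risk is $|f^*(x)|\le\mathcal E(z,x)$. ∎

## C Proof of Theorem 4

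**The scan's blocks are well defined.** Let $\hat w$ be a ridge minimizer. Comparing with $w=0$ gives $\|\hat w\|^2\le n\Lambda^3$. By (2), $\|\hat w\|_1\le\sqrt{mn}\,\Lambda^{3/2}\le\Lambda^2/\sqrt8$. After rounding, the norm is at most $\Lambda^2/2$, so Lemma 1 applies.

**The scan examines sets satisfying (8).** Fix a cover $(v_j,\tilde q_j)_j$ from the proof of Theorem 3(a). If $B(c_j,r_j)$ contains no input, set $A_j=\emptyset$, which corresponds to the zero block.

Otherwise, let $x_i$ be the first input in this ball. The interval $(4r_j^2,9r_j^2)$ contains at most $n-1$ of the values $\|x_l-x_i\|^2$. It therefore has an open subinterval of length at least $5r_j^2/n$ that contains none. Let $a<a'$ be the consecutive values of the scan that surround this subinterval, and let $A_j$ be the corresponding set.

The set $A_j$ contains every input within distance $2r_j$ of $x_i$, and none farther than $3r_j$. Thus (8) holds, and $A_j$ depends only on the inputs. The pair is not skipped, since
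$$|v|_1\le\frac{(18+2m^2)n}{5r_j^2}\le\frac{nm^2}{r_j^2}\le n\Lambda\le\Lambda^2.$$

**The ridge fit competes with $\tilde q_j$.** Since $|\tilde q_j|_1\le\Lambda$, the ridge minimizer on $A_j$ satisfies
$$\sum_{l\in A_j}(y_l-\hat w^\top\psi(x_l))^2\le\sum_{l\in A_j}(y_l-\tilde q_j(x_l))^2+\Lambda^{-1}.$$
Because $|y_l|\le1$, clipping the prediction does not increase the left side. Rounding then changes each term by at most $4m2^{-b}\le n^{-2}$. Hence, for every network $f$,
$$\mathrm{gain}_{\rm scan}(f)\ge\frac1n\sum_{i\in A_j}\big(\varphi_i(f(x_i))-\varphi_i(\tilde q_j(x_i))\big)-\frac2{n^2}.$$

This is (9) with an unclipped $\tilde q_j$ and a tolerance $2/n^2$. Define $\hat\varepsilon$ using the unclipped $\tilde q_j$. By (8) and (16), $\mathbb E\hat\varepsilon\le Ch^{2s}$. Steps 3 and 4 of Section 4 apply unchanged, because (17) holds for all real $z$.

We obtain (5) for $\mathrm{gain}_{\rm scan}$, together with (6), with $W$ increased by $2N/n^2\le C\kappa h_*^{-d}$. By (15), this increase only changes the constant in Lemma 4. Lemmas 2 and 4 use the gain only through (3) and (5), so the conclusions of Theorem 3(a) follow.

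**Running time.** Each stage has at most $n^2$ candidates. Fitting and evaluating one takes $O(nm^2+m^3)$ operations. Since $L_n(0)\le1$, there are at most $1+1/(2\kappa)\le n$ stages. The total is $O(n^4m^3)$. ∎

## D Proof of Proposition 1

The dimension claim follows from volume comparison in $\mathbb R^d$, applied in each of the finitely many bi-Lipschitz charts in the manifold case.

We use Whitney's inequality in its summed form (DeVore and Popov, 1988; Dekel and Leviatan, 2004). Let $0<p<\infty$, and let $\mathcal Q$ be a family of cubes of side $t$ such that each point lies in at most $K$ of them. Then
$$\sum_{Q\in\mathcal Q}\ \inf_{\deg\pi\le k}\|g-\pi\|^p_{L^p(Q)}\le C(d,k,p)\,K\,w_{k+1}(g,t)_p^p.\tag{18}$$

**A Euclidean estimate.** Let $g\in B^s_{p,\infty}(\mathbb R^d)$ be bounded and compactly supported. Let $u\in\{2,\infty\}$ and $s>d/p-d/u$. By compact support and Hölder's inequality, we may decrease $p$ so that $p<\infty$ and $p\le u$, while keeping $\delta=s+d/u-d/p>0$.

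Let $\mathcal Q$ be a family of cubes of side $2r\le2$ with bounded overlap. Split each $Q\in\mathcal Q$ into $2^{ld}$ congruent subcubes. Let $\pi_{Q,l}$ be a best piecewise polynomial $L^p$ approximation of $g$, of degree at most $k$, on this partition.

Equivalence of norms on polynomials, and the inclusion $\ell^p\subset\ell^u$, give
$$\|\pi_{Q,l+1}-\pi_{Q,l}\|_{L^u(Q)}\le C(r2^{-l})^{d/u-d/p}\,\|\pi_{Q,l+1}-\pi_{Q,l}\|_{L^p(Q)}.$$
By (18), the $\ell^p$ norm over $Q\in\mathcal Q$ of the left side is at most $C(r2^{-l})^\delta$. Also $\pi_{Q,l}\to g$ in $L^p(Q)$. Summing over $l$, with the triangle inequality for the power $\min(p,1)$ of the $\ell^p$ norm, we obtain
$$\Big(\sum_{Q\in\mathcal Q}\|g-\pi_{Q,0}\|^p_{L^u(Q)}\Big)^{1/p}\le Cr^\delta.\tag{19}$$

Moreover, $\|\pi_{Q,0}\|_{L^p(Q)}\le C\|g\|_{L^p(Q)}$, so $\sup_Q|\pi_{Q,0}|\le C\|g\|_\infty$. For cubes in a bounded region, composing $\pi_{Q,0}$ with a fixed affine map therefore gives a stem function with coefficient norm at most $Cr^{-k}$.

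**The projection model.** Let $S$ be $r$-separated. The cubes of side $2r$ centered at $V^\top c$, $c\in S$, have bounded overlap and contain the images of the balls $B(c,r)$. So (19) gives (1) with $\tau=p$. For $u=\infty$ this holds for every $\mu$, by continuity of $g$. For $u=2$ it uses the bounded density.

**The manifold model.** Local approximants can be added, so it suffices to treat each of the finitely many functions $f\rho_l$. There is $r_0>0$ such that every ball of radius $r\le r_0$ that meets the support of $\rho_l$ lies in $U_l$. On balls that miss this support, take $q=0$.

The remaining balls are mapped by $\phi_l$ into cubes of side $2r$. These cubes have bounded overlap, because $\phi_l$ is bi-Lipschitz and $S$ is $r$-separated. Apply (19) to $(f\rho_l)\circ\phi_l^{-1}$ and compose with the affine map $\phi_l$. A bounded density remains bounded under $\phi_l$, so (1) follows as before.

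For $r>r_0$, the size of $S$ is bounded, and $q=0$ suffices after enlarging $c_0$.

**From $\mathcal B^s_\infty$ to $\mathcal B^s_2$.** We have $E_2(c,r)\le E_\infty(c,r)\,\mu(B(c,r))^{1/2}$. By Definition 1, $\sum_{c\in S}\mu(B(c,r))\le C_{\mathcal X}$. Hölder's inequality with $1/\tau'=1/\tau+1/2$ now gives (1) for $u=2$ and $\tau'$, since $s+d/2-d/\tau'=s-d/\tau$. Thus $f\in\mathcal B^s_2$ for every $\mu$ when $s>d/p$. ∎
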